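# A constrained homographic best approximation problem. The price of convergence on all layered decompositions for optimized Schwarz algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Transmission conditions for $-\Delta+\eta$, with $\eta$ complex, are usually optimized for two subdomains and then used for many. In an infinite pipe, we characterize the conditions for which the Schwarz algorithm, without relaxation or Krylov acceleration, converges on every decomposition into layers. On fine meshes, the non-overlapping optimal Robin parameter of Delourme and Halpern has this property below their critical angle $\pi/3$, and loses it above.

We then find the best two-subdomain convergence factor $\delta$ compatible with this property, among all rational conditions of order $m$. For $\eta=-\kappa^2+i\sigma\kappa$ with $\sigma>0$ fixed, $\kappa$ large, a fixed number of points per wavelength (at least five) and no overlap,
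$$1-\delta\asymp\min\Big(1,\frac{\sigma}{\kappa}\,e^{\pi\sqrt{2m}}\Big),$$
uniformly in $m$. No fixed order gains more than a constant factor over Robin conditions. Reaching $\delta\le 1/2$ requires an order asymptotic to $\log^2\kappa/(2\pi^2)$, even with an overlap of a few cells, whereas $\mathcal O(\log\kappa)$ suffices without the constraint.

MSC: 30E10; 41A20; 41A25; 65N55

Keywords: Complex best approximation; Schwarz algorithms; Helmholtz equation; Lower bounds.

## 1 Introduction

Robin transmission conditions were brought into domain decomposition by Lions [16], and by Després [6] for wave problems. Their energy estimates give convergence for any number of subdomains. Optimized Schwarz methods select the transmission condition by a different criterion: it should minimize the convergence factor for two subdomains. This paper determines how far that optimization can go before the guarantee for many subdomains is lost.

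Consider $-\Delta+\eta$ in a pipe, with $\eta=\alpha+2i\mu$ and $\mu>0$. The transverse frequency $k$ runs through a compact set $K\subset\mathbb R_+$ with endpoints $k_{\min}<k_{\max}$. Put
$$\omega(k)=\sqrt{k^2+\eta}=x+iy,\qquad \theta=\operatorname{Arg}\omega\in(0,\tfrac\pi2),\qquad \Gamma=\omega(K).$$
The set $\Gamma$ lies on the hyperbola $xy=\mu$. The subscripts min and max refer to $k_{\min}$ and $k_{\max}$, so $\theta_{\min}$ is the largest argument on $\Gamma$.

A rational transmission condition of order at most $m$ is described by a complex polynomial $p\in\mathbf P_m$, see Section 2.1. For two half-pipes with overlap $L\ge0$, its convergence factor is
$$\delta_L(p)=\max_{\omega\in\Gamma}|\rho_L(p,\omega)|,\qquad \rho_L(p,\omega)=\frac{p(-\omega)}{p(\omega)}\,e^{-L\omega}.\tag{1.1}$$

The Robin condition $\partial_n+\ell$ corresponds to $p=\ell+\omega$. Delourme and Halpern [5] studied the minimization of (1.1) over $\ell\in\mathbb C$ when $K$ is an interval. For $L=0$ and large $k_{\max}$, their optimal parameter satisfies [5, Theorem 3.3]
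$$\ell_0^*=\sqrt{\omega_{\min}\omega_{\max}}\ \text{ if }\theta_{\min}<\tfrac\pi3,\qquad |\ell_0^*|\to\infty,\ \operatorname{Arg}\ell_0^*\to\tfrac\pi6\ \text{ if }\theta_{\min}>\tfrac\pi3.\tag{1.2}$$
They report good behavior on three unequal layers for a control problem. Among the possible extensions, they list unequal subdomains, conditions of higher order, and wave problems in which $\eta$ is tied to the mesh.

Given $H\ge0$, we call a condition **$H$-robust** if the Schwarz algorithm converges, at each frequency in $K$, on every decomposition of the pipe into two half-pipes and any number of layers of widths at least $H$. Our problem is to find
$$\delta^{\rm rob}_{L,m}=\inf\{\delta_L(p):\ p\in\mathbf P_m\text{ is $H$-robust}\}.\tag{1.3}$$

The unconstrained problem is of Zolotarev type. Problem (1.3) turns out to be closer to Newman's rational approximation of $|x|$ [18]. We use the idea of Newman's lower bound, together with the following theorem of Ganelius [13]. See also [14], and [19, Theorem 4.2] for a proof covering all $r>0$.

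**Theorem** (Ganelius). *For each $r>0$ there is $C_r$ such that, for every $N\ge1$, there are $a_1,\dots,a_N\in(0,1]$ with*
$$\max_{0\le s\le1}\ s^r\prod_{j=1}^N\Big|\frac{s-a_j}{s+a_j}\Big|\le C_r\,e^{-\pi\sqrt{rN}}.\tag{1.4}$$

We prove four results.

### 1.A Characterization of robustness.

Define a family of lenses and an aperture by
$$\mathcal L(w)=\{z:\ |z|<1,\ 2|\operatorname{Im}z|\le w(1-|z|^2)\},\qquad w_H(\omega)=\inf_{s\ge H,\ s>0}\frac{\sinh xs}{|\sin ys|}.$$
A condition is $H$-robust if and only if $p(\omega)\neq0$ and $\rho_L(p,\omega)\in\mathcal L(w_H(\omega))$ for all $\omega\in\Gamma$.

### 1.B The critical angle.

For $L=0$, a Robin parameter $\ell\ne0$ is $0$-robust if and only if
$$2\theta_{\min}-\tfrac\pi2\le\operatorname{Arg}\ell\le\tfrac\pi2.$$
Hence, for large $k_{\max}$, the parameter $\ell_0^*$ is $0$-robust if $\theta_{\min}<\frac\pi3$, and diverges on some decomposition if $\theta_{\min}>\frac\pi3$. For some $\eta$, three subdomains suffice for divergence.

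### 1.C The best robust convergence factor: non-overlapping case.

The last two results concern wave problems. Fix $G\ge2$, and assume that
$$\begin{gathered}\alpha=-\kappa^2,\qquad k_{\min}\le\kappa/2,\qquad 2\kappa\le k_{\max}\le G\kappa,\qquad R:=\kappa/\sqrt\mu\ge R_0,\\ \text{each point of }[k_{\min}^2,k_{\max}^2]\text{ is within }G\mu\text{ of some }k^2,\ k\in K.\end{gathered}\tag{1.5}$$
Here $R_0$ is large. It depends only on $G$, as do the positive constants $c$ and $C$ below. The second line of (1.5) always holds when $K$ is an interval. We attach an exponent $r$ to each of two ranges of minimal widths:
$$\text{thin layers: }\ \kappa H\le G,\ r=2;\qquad\quad\text{thick layers: }\ G^{-1}\le H\sqrt\mu\le G,\ r=1.\tag{1.6}$$
For thin layers, in particular for $H=0$, and for every $m\ge1$,
$$c\,\min\Big(1,\frac{\mu}{\kappa^2}e^{\pi\sqrt{2m}}\Big)\le1-\delta^{\rm rob}_{0,m}\le C\,\min\Big(1,\frac{\mu}{\kappa^2}e^{\pi\sqrt{2m}}\Big).\tag{1.7}$$

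### 1.D The order required: small overlap and thick layers.

Assume (1.5), either case of (1.6), and $0\le\kappa L\le G$. For $0<\varepsilon\le\frac12$, the least order $m(\varepsilon)$ of an $H$-robust condition with $\delta_L(p)\le1-\varepsilon$ satisfies
$$\Big|\,m(\varepsilon)-\frac{1}{r\pi^2}\log_+^2(\varepsilon R^r)\Big|\le C\log R,\tag{1.8}$$
where $\log_+=\max(\log,0)$. If moreover $\kappa L\ge1/G$, then for each fixed $m$ no condition of order $m$ is $H$-robust once $R$ is large enough.

Without the constraint, order $m$ gives $1-\delta\ge cR^{-1/(2m)}$, and order $C\log R$ gives $\delta\le\frac12$ (Remark 3.1). Robustness therefore removes the improvement of the exponent with the order, which is the usual reason for using higher order conditions.

The homographic problem in arbitrary polynomial degree goes back to Bennequin, Gander and Halpern [1]. For the Helmholtz equation, optimized conditions of low order are designed in [11, 10], and rational conditions in [3, 15]; see the survey [12]. Druskin, Güttel and Knizhnerman [8] construct near-optimal rational approximations over propagating and evanescent modes together, without the constraint in (1.3). Low order conditions for complex diffusion on many layers are optimized in [7].

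Two earlier papers are closest to this one. Bootland, Dolean, Kyriakis and Pestana [2] computed the limiting spectrum of the Robin iteration on equal layers and bounded its norm. The numbers $T\pm S$ of Section 2 appear in their work, and 1.A should be seen as a combination of that analysis with the energy argument of [6]. Marsic and De Gersem [17] showed, for particular conditions, that damping the evanescent modes can make the propagating modes grow in a closed cavity. To our knowledge, no bound on this conflict valid for all rational conditions was known. The main contributions here are that bound and the matching construction.

Section 2 defines the algorithm and proves 1.A and 1.B. Section 3 proves 1.C and 1.D. Section 4 applies the results to control and wave problems, and Section 5 discusses variants and limits.

## 2 Definition and characterization of robust conditions

### 2.1 The Schwarz algorithm on layers

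Let $\Omega=\mathbb R\times D$, where $D$ is a product of bounded intervals, with Dirichlet conditions on $\partial\Omega$. The longitudinal variable is $X$. Given $J\ge0$ and $X_0<\dots<X_J$, set $X_{-1}=-\infty$, $X_{J+1}=+\infty$, and
$$\Omega_j=(X_{j-1}-\tfrac L2,\ X_j+\tfrac L2)\times D,\qquad 0\le j\le J+1.$$
The widths of the layers are $s_j=X_j-X_{j-1}$ for $1\le j\le J$.

Let $\Delta_D$ be the transverse Laplacian. For complex polynomials $P$ and $Q$, define
$$\mathcal B=P(\eta-\Delta_D)+Q(\eta-\Delta_D)\,\partial_n,\qquad p(\omega)=P(\omega^2)+\omega\,Q(\omega^2).$$
The *order* of $\mathcal B$ is the degree of $p$. Robin conditions have order 1 and Ventcel conditions have order 2. A condition whose symbol is rational of type $(n,n)$ in $k^2$ has order at most $2n+1$. The coefficients may depend on $\eta$, $K$, $L$ and $H$ in any way.

One step of the parallel algorithm solves the equation in every $\Omega_j$. At each end of $\Omega_j$, the value of $\mathcal B$, taken with the outward normal of $\Omega_j$, is supplied by the previous iterate in the neighbor $\Omega_{j\pm1}$.

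### 2.2 The iteration matrix

Expand the error in a transverse sine series and fix a frequency. We say that the algorithm *converges at this frequency* if the local problems are uniquely solvable and the iteration matrix has spectral radius less than 1. Solvability in the half-pipes means $p(\omega)\ne0$. Write $\rho=\rho_L(p,\omega)$.

In a layer of width $s$, the error is $a\,e^{-\omega(X-X_{j-1})}+b\,e^{\omega(X-X_j)}$. Put $E=e^{-\omega s}$, and divide all interface data by $p(\omega)e^{\omega L/2}$. The data received at the left and right ends are
$$u_j=a+\rho Eb,\qquad v_j=\rho Ea+b.$$
The data sent to the neighbors are $u'_{j+1}=Ea+\rho b$ and $v'_{j-1}=\rho a+Eb$. If $|\rho|<1$, the local problem is uniquely solvable, and one step reads
$$u'_{j+1}=T_ju_j+S_jv_j,\quad v'_{j-1}=S_ju_j+T_jv_j\quad(1\le j\le J),\qquad u_1'=\rho v_0,\quad v_J'=\rho u_{J+1}.\tag{2.1}$$
Dropping the index of the layer,
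$$T=\frac{E(1-\rho^2)}{1-\rho^2E^2}\neq0,\qquad S=\frac{\rho(1-E^2)}{1-\rho^2E^2},\qquad T\pm S=\frac{E\pm\rho}{1\pm\rho E}.$$
We have
$$|1\pm\rho E|^2-|E\pm\rho|^2=(1-|\rho|^2)(1-|E|^2)\mp4\operatorname{Im}\rho\operatorname{Im}E,$$
and therefore
$$\max_\pm|T\pm S|\le1\iff\frac{2|\operatorname{Im}\rho|}{1-|\rho|^2}\le\frac{\sinh xs}{|\sin ys|}.\tag{2.2}$$

**Theorem 2.1.** *Let $L\ge0$ and $H\ge0$. A condition $p$ is $H$-robust if and only if $p(\omega)\ne0$ and $\rho\in\mathcal L(w_H(\omega))$ for all $\omega\in\Gamma$.*

*If $|\rho|<1$ and $\rho\notin\mathcal L(w_H(\omega))$ at some $\omega$, there is a width $s\ge H$ such that the spectral radius for $J$ layers of width $s$ exceeds 1 for all large $J$.*

*Proof.* For $J=0$ the eigenvalues are $\pm\rho$. Thus $|\rho|<1$ is necessary, and we assume it from now on.

**Sufficiency.** By (2.2), each normal matrix $\left(\begin{smallmatrix}T_j&S_j\\S_j&T_j\end{smallmatrix}\right)$ has norm at most 1. Hence
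$$\|(u',v')\|^2\le\|(u,v)\|^2-(1-|\rho|^2)\big(|v_0|^2+|u_{J+1}|^2\big).$$
An eigenvector for an eigenvalue $\lambda$ with $|\lambda|\ge1$ must have $v_0=0$, and then $u_1=0$. If $v_{j-1}=u_j=0$, then (2.1) gives $T_jv_j=0$, so that $v_j=u_{j+1}=0$. By induction the vector vanishes, a contradiction.

**Necessity.** Suppose that (2.2) fails for some width $s\ge H$. Then $\rho\ne0$, so $TS\ne0$. Let $M_J$ be the matrix of (2.1) for $J$ layers of width $s$. Away from its ends, $M_J$ is a banded block Toeplitz matrix with symbol
$$\widehat M(\xi)=\begin{pmatrix}Te^{-i\xi}&Se^{-i\xi}\\Se^{i\xi}&Te^{i\xi}\end{pmatrix}.$$
For fixed $n$, the ends affect a bounded number of diagonal entries of $M_J^n$, each by a bounded amount. Therefore
$$\lim_{J\to\infty}\frac1J\operatorname{tr}M_J^n=c_n:=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\widehat M(\xi)^n\,d\xi.$$
Assume that the spectral radius of $M_J$ is at most 1 for infinitely many $J$. Then $|c_n|\le2$, so $f(z)=\exp(-\sum_{n\ge1}c_nz^n/n)$ is holomorphic in the unit disk.

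Put $A(z)=1+(T^2-S^2)z^2$, so that $\det(I-z\widehat M(\xi))=A(z)-2Tz\cos\xi$. For small $z$,
$$f(z)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log(A-2Tz\cos\xi)\,d\xi\Big)=\frac{A+\sqrt{A^2-4T^2z^2}}2.$$
By analytic continuation, throughout the unit disk,
$$(2f-A)^2=\big(1-(T+S)^2z^2\big)\big(1-(T-S)^2z^2\big).$$
One of $T\pm S$ has modulus greater than 1, and their squares differ because $TS\ne0$. The right-hand side thus has a simple zero in the disk. This is impossible for the square of a holomorphic function. $\square$

The lenses are stable under multiplication, which will allow us to build conditions one factor at a time.

**Lemma 2.2.** *If $z_1,z_2\in\mathcal L(w)$, then $z=z_1z_2\in\mathcal L(w)$. More precisely,*
$$w(1-|z|^2)-2|\operatorname{Im}z|\ge w(1-|z_1|)(1-|z_2|)(1-|z|).$$

*Proof.* With $a=|z_1|$ and $b=|z_2|$,
$$2|\operatorname{Im}z|\le w\big((1-a^2)b+(1-b^2)a\big)=w(a+b)(1-ab).$$
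Subtract this from $w(1+ab)(1-ab)$. $\square$

### 2.3 Robin conditions and the angle $\pi/3$

For $\ell=|\ell|e^{i\phi}\neq0$, define the *Robin factor* $b_\ell(\omega)=\frac{\ell-\omega}{\ell+\omega}$. It satisfies
$$1-|b_\ell|^2=\frac{4|\ell||\omega|\cos(\phi-\theta)}{|\ell+\omega|^2},\qquad 2\operatorname{Im}b_\ell=\frac{4|\ell||\omega|\sin(\phi-\theta)}{|\ell+\omega|^2}.\tag{2.3}$$
Consequently,
$$b_\ell(\omega)\in\mathcal L(w)\iff|\phi-\theta|\le\arctan w.\tag{2.4}$$

**Corollary 2.3.** *Let $L=0$. A parameter $\ell\neq0$ is $0$-robust if and only if $2\theta_{\min}-\frac\pi2\le\phi\le\frac\pi2$. If $K$ is an interval and $k_{\max}$ is large, $\ell_0^*$ is $0$-robust when $\theta_{\min}<\frac\pi3$, and diverges on some decomposition when $\theta_{\min}>\frac\pi3$.*

*Proof.* The inequalities $\sinh xs\ge xs$ and $|\sin ys|\le ys$, and the limit $s\to0$, give $w_0=x/y=\cot\theta$. Then (2.4) reads $2\theta-\frac\pi2\le\phi\le\frac\pi2$, which is most restrictive at $\theta_{\min}$.

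Now use (1.2). If $\theta_{\min}<\frac\pi3$, then $\frac\pi2>\phi\ge\frac12\theta_{\min}>2\theta_{\min}-\frac\pi2$. If $\theta_{\min}>\frac\pi3$, then $\phi\to\frac\pi6<2\theta_{\min}-\frac\pi2$. $\square$

*Example 2.1 (three subdomains).* Take $D=(0,1)$ and $\eta=-99-\pi^2+20i$, so that $k_{\min}=\pi$ and $\omega_{\min}=1+10i$. Take $L=0$ and a single layer of width $\pi/20$, so that $E=-ie^{-\pi/20}$ at $k_{\min}$. The symmetric eigenvectors of (2.1) have eigenvalues given by
$$\lambda^2=\rho\,\frac{E+\rho}{1+\rho E}=1-\frac{4\omega_{\min}}{\ell(1+E)}+\mathcal O(|\ell|^{-2}).$$
Here $\operatorname{Arg}\omega_{\min}\in(84^\circ,85^\circ)$ and $-\operatorname{Arg}(1+E)\in(40^\circ,41^\circ)$. For $\ell=\ell_0^*$, the argument of the last fraction tends to a value in $(94^\circ,96^\circ)$. Hence $|\lambda|>1$ for all large $k_{\max}$. The condition $0<\operatorname{Arg}\ell<\frac\pi2$, which suffices for two half-pipes [5, Theorem 2.1], does not suffice for three subdomains.

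For fixed $\eta$, robustness can be restored at the cost of a constant factor.

**Proposition 2.4.** *Let $L=H=0$ and let $K$ be an interval. Fix $\eta$ and $k_{\min}$ with $\theta_{\min}>\frac\pi3$. Put $\phi_0=2\theta_{\min}-\frac\pi2$ and $g=\sqrt{2\mu\sin2\phi_0}$. As $k_{\max}\to\infty$,*
$$1-\delta^{\rm rob}_{0,1}\sim2\sqrt{\frac{g\cos\phi_0}{k_{\max}}},$$
*and this is asymptotically attained by $\ell=\sqrt{g\,k_{\max}/\cos\phi_0}\ e^{i\phi_0}$.*

*Proof.* For $\ell=ae^{i\phi}$ with $\phi\in[\phi_0,\frac\pi2]$, set
$$f(\omega)=\frac{1-|b_\ell|^2}{1+|b_\ell|^2}=\frac{2a(x\cos\phi+y\sin\phi)}{a^2+|\omega|^2}.$$
Then $1-\delta_0\sim\min_\Gamma f$ when either side tends to 0. Let $g_\Gamma(\phi)=\min_\Gamma(x\cos\phi+y\sin\phi)$. Evaluating $f$ at a minimizer and at $\omega_{\max}$ gives
$$(\min_\Gamma f)^2\le4g_\Gamma(\phi)\cos(\phi-\theta_{\max})/|\omega_{\max}|.$$
On the hyperbola, the infimum of $x\cos\phi+y\sin\phi$ is $\sqrt{2\mu\sin2\phi}$, and corresponds to $\theta=\frac\pi2-\phi<\theta_{\min}$. So $g_\Gamma$ decreases to this function, uniformly by Dini's theorem. Since $\cos\phi\sqrt{\sin2\phi}$ decreases on $[\frac\pi6,\frac\pi2]$, the upper bound follows.

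Take now the stated parameter, and let $M=g/\cos\phi_0$. For $|\omega|\le M$, we have $f\ge2ag/(a^2+M^2)$. For $M\le|\omega|\le|\omega_{\max}|$, the inequality $\theta\le2\phi_0$ gives $f\ge2a|\omega|\cos\phi_0/(a^2+|\omega|^2)$. This last expression is smallest at one end of the range. All the resulting bounds are asymptotic to $2g/a$, which is the stated value. $\square$

## 3 Solution of the constrained problem

### 3.1 Notations

Throughout this section, (1.5) and (1.6) hold, and constants depend only on $G$ unless stated otherwise. Rescale lengths so that $\mu=1$, which gives $\kappa=R$. With $t=k^2-R^2$, the points of $\Gamma$ satisfy
$$\omega^2=t+2i,\qquad xy=1,\qquad \sqrt2\le|\omega|\le GR.$$
We call the values of $t$ for $k\in K$ the *samples*. The extreme samples lie on either side of $[-R^2/2,R^2/2]$, and every point of this interval is within $G$ of a sample.

**Lemma 3.1.** *On $\Gamma$, $w_H\ge\cot\theta$ and $w_H\ge c_0|\omega|^{-r}$ for a constant $c_0\in(0,1]$. If $t\le0$, then also $w_H\le C|\omega|^{-r}$.*

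*Proof.* We always have $w_H\ge w_0=\cot\theta=y^{-2}\ge|\omega|^{-2}$. For thick layers, also $w_H\ge xH\ge1/(G|\omega|)$.

If $t\le0$, then $y\ge|\omega|/\sqrt2$. Choose $s\in[H,H+\pi/y]$ with $|\sin ys|=1$. Then $xs\le H/y+\pi/y^2\le C|\omega|^{-r}$, where for thin layers we used $H\le G/R\le G^2/|\omega|$. Since $xs$ is bounded, $\sinh xs\le Cxs$. $\square$

Since $4e/(1+e)^2>\frac34$, formula (2.3) shows that, for $e^{-1}\le|\ell|/|\omega|\le e$ and $|\phi-\theta|<\frac\pi2$,
$$1-|b_\ell|^2\ge\tfrac34\cos(\phi-\theta),\qquad\text{and}\qquad|b_\ell|\le\tfrac34\ \text{ if }|\phi-\theta|\le\tfrac\pi4.\tag{3.1}$$
A product of $m$ Robin factors equals $\rho_0(p,\cdot)$ for $p=\prod_j(\ell_j+\omega)$, so it defines a condition of order $m$.

*Remark 3.1 (the unconstrained problem).* Take $\ell_j=(GR)^{(2j-1)/(2m)}e^{i\pi/4}$ for $1\le j\le m$. Each $|\omega|$ is within a factor $(GR)^{1/(2m)}$ of some $|\ell_j|$, so (2.3) gives $1-\delta_0(p)\ge cR^{-1/(2m)}$. Likewise, by (3.1),
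$$\Pi_*=\prod_{0\le j\le\log(GR)}b_{\exp(j+i\pi/4)}\quad\text{satisfies}\quad|\Pi_*|\le\tfrac34\ \text{ on }\Gamma.\tag{3.2}$$
Thus $\Pi_*^3$ has order $\mathcal O(\log R)$ and modulus less than $\frac12$.

### 3.2 The non-overlapping case: the obstruction

Robustness forces the symbol $P/Q$ to be almost purely imaginary on the propagating modes, $t<0$. Contraction requires it to have a real part on the evanescent modes, $t>0$. A rational function of $t$ needs many zeros and poles to behave so differently at $t$ and $-t$.

**Proposition 3.2.** *Let $m\ge1$, let $p\in\mathbf P_m$ have no zero on $\Gamma$, and let $\rho=\rho_0(p,\cdot)$. Suppose that $|\rho|\le1-\varepsilon$ on $\Gamma$, with $\varepsilon>0$, and that*
$$2|\operatorname{Im}\rho|\le C_0|\omega|^{-r}(1-|\rho|^2)\quad\text{at all samples }t\le0.\tag{3.3}$$
*Then $\varepsilon\le CR^{-r}e^{\pi\sqrt{rm}}$, where $C$ depends only on $G$ and $C_0$.*

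*Proof.* **Step 1: a real rational function.** Since $\rho=(P-\omega Q)/(P+\omega Q)$ has modulus less than 1, neither $P$ nor $Q$ vanishes at a sample. There, $\rho=b_\ell(\omega)$ with $\ell=P/Q=|\ell|e^{i\phi}$ and $|\phi-\theta|<\frac\pi2$. Define real polynomials $A_1$ and $A_2$ by
$$A_1(t)+iA_2(t)=P(t+2i)\,\overline{Q(t+2i)},\qquad t\in\mathbb R.$$
Their degrees are at most $\lfloor\frac m2\rfloor+\lfloor\frac{m-1}2\rfloor=m-1$. At a sample, $A_1+iA_2$ is a positive multiple of $e^{i\phi}$. Put $F=A_1/A_2$, so that $F=\cot\phi$ there.

At a sample $t>0$, we have $\theta=\frac12\arctan\frac2t\le1/t$. Since $|\ell+\omega|^2\ge2|\ell||\omega|$, formula (2.3) gives $\cos(\phi-\theta)\ge\varepsilon/2$. Hence $\cos\phi\ge\varepsilon/2-1/t$, and
$$A_1(t)\ne0,\qquad|F(t)|\ge\varepsilon/4\qquad\text{at samples }t\ge4/\varepsilon,\tag{3.4}$$
where $|F(t)|=\infty$ is allowed.

At a sample $t\le-1$, we have $\frac\pi2-\theta\le1/|t|$. By (2.3) and (3.3), $|\phi-\theta|\le C_0|t|^{-r/2}$. Hence $|\phi-\frac\pi2|\le(C_0+1)|t|^{-r/2}$. For a constant $C_1\ge1$, it follows that
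$$A_2(t)\neq0,\qquad|F(t)|\le C_1|t|^{-r/2}\qquad\text{at samples }t\le-C_1.\tag{3.5}$$

Define
$$t_0=(32C_1/\varepsilon)^{2/r},\qquad t_1=R^2/2,\qquad\Lambda=\log(t_1/t_0).$$
Then $\varepsilon\le CR^{-r}e^{r\Lambda/2}$, so it suffices to prove
$$\Lambda\le2\pi\sqrt{m/r}+C.\tag{3.6}$$
We may assume $\Lambda\ge1$. Applied at the extreme samples, (3.4) and (3.5) show that neither $A_1$ nor $A_2$ is identically zero.

**Step 2: from the samples to an interval.** Let $z_1,\dots,z_n$ be the roots of $A_1A_2$, with multiplicity, so that $n\le2m$. Let
$$Z=\big\{t>0:\ \big|t-|z_j|\big|<t/(8m)\text{ for some }j\big\}.$$
Each root contributes at most $1/(2m)$ to $\int_Zdt/t$. Thus $\int_Zdt/t\le1$.

Let $I$ be the set of $t\in[t_0,t_1]\setminus Z$ with $t\ge32Gm^2$. For $t\in I$, choose samples $t_\pm$ within $G$ of $\pm t$. For every root,
$$\Big|\frac{t_\pm-z_j}{\pm t-z_j}-1\Big|\le\frac{8Gm}t\le\frac1{4m}.$$
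Since $(1-\frac1{4m})^{2m}\ge\frac12$, the ratios $|F(t_\pm)/F(\pm t)|$ lie in $[\frac12,2]$. Also $|t_\pm|\ge t/2\ge16C_1/\varepsilon$, so (3.4) and (3.5) apply. They give $|F(t)|\ge\varepsilon/8$ and $|F(-t)|\le4C_1t^{-r/2}$. Therefore
$$\Big(\frac t{t_0}\Big)^{r/2}\le\Big|\frac{F(t)}{F(-t)}\Big|\le\prod_{j=1}^n\frac{t+|z_j|}{\big|t-|z_j|\big|},\qquad t\in I.\tag{3.7}$$

**Step 3: integration.** As in Newman's argument [18], we use
$$\int_0^\infty\log\frac{t+a}{|t-a|}\,\frac{dt}t=\frac{\pi^2}2\qquad(a>0),$$
whose integrand is nonnegative. Roots at the origin contribute nothing. Integrating the logarithm of (3.7) over $I$ gives
$$\frac r2\Big(\frac{\Lambda^2}2-\Lambda-\frac12\log^2(32Gm^2)\Big)\le\frac r2\int_I\log\frac t{t_0}\,\frac{dt}t\le m\pi^2.$$
The two subtracted terms account for $Z$ and for $t<32Gm^2$; for the latter we used $t_0\ge1$. Consequently
$$(\Lambda-1)^2\le\frac{4\pi^2m}r+1+\log^2(32Gm^2)\le\frac{4\pi^2m}r+C\sqrt m,$$
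which implies (3.6). $\square$

### 3.3 The non-overlapping case: the construction

We use two groups of Robin factors. A small group is rotated slightly off the imaginary axis. It damps the evanescent modes, but may leave the lens on the propagating ones. A larger, purely imaginary group is small enough on those modes to bring the product back into the lens.

**Proposition 3.3.** *There is $c_*\in(0,1)$ with the following property. Let $1\le Y\le GR$ and $\Lambda=\log(GR/Y)$. There is a product $\rho$ of Robin factors such that*
$$\rho\in\mathcal L(w_H)\quad\text{and}\quad|\rho|\le1-c_*Y^{-r}\quad\text{on }\Gamma.$$
*The number of factors is at most $r\Lambda^2/\pi^2+\Lambda+2$, with $\lceil\log Y\rceil$ additional factors if $r=1$. If $r=2$ and $Y=GR$, one factor suffices.*

*Proof.* Write $w=w_H(\omega)$.

**Step 1: the imaginary parameters.** Let $N=\lfloor r\Lambda^2/\pi^2\rfloor+1$, take the $a_j$ from (1.4), and put
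$$B=\prod_{j=1}^Nb_{iGRa_j}.$$
By (2.4) and Lemma 2.2, $B\in\mathcal L(\cot\theta)\subset\mathcal L(w)$. Since $\pi\sqrt{rN}\ge r\Lambda$, estimate (1.4) gives $|B(iy)|\le C(Y/y)^r$ for $0<y\le GR$.

The function $B$ is holomorphic and bounded by 1 in the upper half-plane. Cauchy's estimate along the segment from $iy$ to $\omega$ gives $|B(\omega)-B(iy)|\le x/y\le w$. When $y\ge x$, Lemma 3.1 then yields
$$|B(\omega)|\le C_2Y^rw,\tag{3.8}$$
for a constant $C_2\ge1$. When $x>y$, (3.8) holds as well, because $w\ge1$.

**Step 2: the rotated parameters.** Let $\gamma=\min(c_0,1/(8C_2))$, and define $\beta\in(0,\frac\pi4)$ by $\tan\beta=\gamma Y^{-r}$. Put
$$\ell_j=Ye^{j}e^{i(\pi/2-\beta)},\qquad\Pi=\prod_{j=j_0}^{\lfloor\Lambda\rfloor}b_{\ell_j},\qquad\rho=B\,\Pi,$$
where $j_0=0$ if $r=2$, and $j_0=-\lceil\log Y\rceil$ if $r=1$. The number of factors is as stated.

For these parameters, $\phi-\theta=(\frac\pi2-\theta)-\beta$. By (2.4) and Lemma 2.2,
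$$\Pi\in\mathcal L\big(\max(\cot\theta,\tan\beta)\big).\tag{3.9}$$

**Step 3: the lens condition.** If $w\ge\tan\beta$, both $B$ and $\Pi$ lie in $\mathcal L(w)$, and so does $\rho$.

Suppose now that $w<\tan\beta$. Then $c_0|\omega|^{-r}<\gamma Y^{-r}$, so $|\omega|>Y$. Also $\cot\theta<\tan\beta$, so $|\phi-\theta|\le\beta$. One of the $|\ell_j|$ is within a factor $e$ of $|\omega|$, and (3.1) gives $|\Pi|\le\frac34$. By (3.8),
$$|B|\le C_2\gamma\le\tfrac18,\qquad|B|\tan\beta\le C_2\gamma w\le\tfrac w8.$$
Using $2|\operatorname{Im}B|\le w$ and (3.9), we obtain
$$2|\operatorname{Im}\rho|\le2|\operatorname{Im}B|\,|\Pi|+2|B|\,|\operatorname{Im}\Pi|\le\tfrac34w+\tfrac18w\le w(1-|\rho|^2).$$

**Step 4: contraction.** All factors have modulus less than 1, so it suffices to estimate one of them. We have $\cos(\phi-\theta)=\sin(\theta+\beta)\ge\sin\beta$. If some $|\ell_j|$ is within a factor $e$ of $|\omega|$, then (3.1) gives
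$$1-|\rho|^2\ge\tfrac34\sin\beta\ge cY^{-r}.$$
The only remaining case is $r=2$ and $|\omega|<Y$. There, (2.3) and $xy=1$ give
$$1-|b_{\ell_0}|^2\ge\frac{x\sin\beta+y\cos\beta}Y\ge\frac{2\sqrt{\sin\beta\cos\beta}}Y\ge cY^{-2}.$$

Finally, let $r=2$ and $Y=GR$. Then $w\ge\tan\beta$ on all of $\Gamma$, so $B$ can be omitted. This leaves the single factor $b_{\ell_0}$. $\square$

**Theorem 3.4.** *Assume (1.5) and $L=0$. For thin layers, (1.7) holds for every $m\ge1$. For thick layers, $1-\delta^{\rm rob}_{0,m}\le CR^{-1}e^{\pi\sqrt m}$.*

*Proof.* By Theorem 2.1 and Lemma 3.1, every $H$-robust condition satisfies (3.3). Proposition 3.2 gives both upper bounds.

For the lower bound in (1.7), use the single factor of Proposition 3.3 when $m\le2$. When $m\ge3$, choose $Y$ so that
$$\Lambda=\min\Big(\log(GR),\ \frac\pi{\sqrt2}\big(\sqrt m-\tfrac32\big)\Big).$$
The order is at most $2\Lambda^2/\pi^2+\Lambda+2\le(\sqrt2\Lambda/\pi+\frac32)^2\le m$. Moreover,
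$$Y^{-2}=(GR)^{-2}e^{2\Lambda}\ge c\min\big(1,R^{-2}e^{\pi\sqrt{2m}}\big).\qquad\square$$

### 3.4 The overlapping case

An overlap with $\kappa L\le G$ can be imitated, or cancelled, by a polynomial of degree $\mathcal O(\log R)$. Indeed, $|L\omega|\le G^2$ on $\Gamma$. Let $\tau$ be the Taylor polynomial of $e^{L\omega/2}$ of degree $N'=\lceil C\log R\rceil$. For a suitable $C$, we have $\tau(\pm\omega)\ne0$ and
$$\frac{\tau(-\omega)}{\tau(\omega)}=e^{-L\omega}\big(1+\zeta(\omega)\big),\qquad|\zeta|\le R^{-10}\quad\text{on }\Gamma.\tag{3.10}$$

**Theorem 3.5.** *Assume (1.5), (1.6) and $0\le\kappa L\le G$. Then (1.8) holds for $0<\varepsilon\le\frac12$.*

*Proof.* Since $m(\varepsilon)$ is nonnegative and nondecreasing, we may assume $\varepsilon\ge R^{-r}$.

**Lower bound.** Let $p\in\mathbf P_m$ be $H$-robust for the overlap $L$, with $\delta_L(p)\le1-\varepsilon$. By (3.10), $\tilde\rho=\rho_0(p\tau,\cdot)$ differs from $\rho_L(p,\cdot)$ by at most $R^{-10}$. Thus $|\tilde\rho|\le1-\varepsilon/2$.

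The function $\rho_L(p,\cdot)$ satisfies (3.3), and $|\omega|^{-r}(1-|\tilde\rho|^2)\ge cR^{-4}$. Hence $\tilde\rho$ satisfies (3.3) too, with a larger constant. Proposition 3.2 gives
$$\pi\sqrt{r(m+N')}\ge\log(\varepsilon R^r)-C.$$
It follows that $m\ge\log^2(\varepsilon R^r)/(r\pi^2)-C\log R$.

**Upper bound.** We first find a product $\rho_1$ of at most $\log^2(\varepsilon R^r)/(r\pi^2)+C\log R$ Robin factors such that $\rho_1\in\mathcal L(w_H)$ and $|\rho_1|\le1-\varepsilon$.

- If $\varepsilon\le c_*$, apply Proposition 3.3 with $Y=(c_*/\varepsilon)^{1/r}$. Then $r\Lambda\le\log(\varepsilon R^r)+C$.
- If $c_*<\varepsilon\le\frac12$, take $B$ from the proof of that proposition with $Y=1$, and put $\rho_1=B\,\Pi_*^n$. By (3.2) and (3.8), a constant $n$ ensures $|\rho_1|\le\frac14\min(1,w_H)$, which implies both properties.

Next we create a margin. Let $b$ be the single factor given by Proposition 3.3 for $H=0$. It lies in $\mathcal L(w_0)\subset\mathcal L(w_H)$, and $|b|\le1-cR^{-2}$. By Lemma 2.2, $\rho_2=\rho_1b$ satisfies
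$$w_H(1-|\rho_2|^2)-2|\operatorname{Im}\rho_2|\ge c\,w_HR^{-6},\qquad|\rho_2|\le1-\varepsilon-cR^{-2}.$$
Since $w_H\ge cR^{-2}$, every number within $2R^{-10}$ of $\rho_2$ lies in $\mathcal L(w_H)$ and has modulus at most $1-\varepsilon$.

Write $\rho_2=\rho_0(p_2,\cdot)$ and set $p(\omega)=p_2(\omega)\tau(-\omega)$. By (3.10), $\rho_L(p,\cdot)=\rho_2/(1+\zeta)$, which is within $2R^{-10}$ of $\rho_2$. Theorem 2.1 concludes the proof. $\square$

At fixed order, such an overlap rules out robustness altogether.

**Theorem 3.6.** *Assume (1.5), (1.6) and $1/G\le\kappa L\le G$. For each $m$ there is $R_1(m,G)$ such that no $p\in\mathbf P_m$ is $H$-robust when $R\ge R_1$.*

*Proof.* Suppose that there is a sequence of robust conditions with $R\to\infty$. After normalization and extraction, the polynomials $z\mapsto p(Rz)$ converge to some $p_\infty\ne0$, and $RL\to\lambda>0$.

Let $v\in(0,1/\sqrt2)$ with $p_\infty(iv)\ne0$. Choose points $\omega\in\Gamma$ with $\omega/R\to iv$. Then $w_H(\omega)\to0$ by Lemma 3.1. By Theorem 2.1, the limit $e^{-i\lambda v}p_\infty(-iv)/p_\infty(iv)$ is real.

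Hence the nonzero polynomial $f(v)=p_\infty(-iv)\overline{p_\infty(iv)}$ of the real variable $v$ satisfies $f(v)=e^{2i\lambda v}\overline{f(v)}$ on an interval. This would make $e^{2i\lambda v}$ a rational function, which is impossible. $\square$

## 4 Application to control and wave problems

### 4.1 Optimal control

The distributed control problem of [5, Section 4] leads to $\eta=i/\sqrt\nu$, so that $x\ge y$ on $\Gamma$. By (2.4), every Robin factor with $0\le\operatorname{Arg}\ell\le\frac\pi2$ lies in $\mathcal L(w_0)$. For $L>0$ the same holds for $e^{-L\omega}$, because
$$|\sin Ly|\le Ly\le(x/y)\sinh Lx.$$
By Lemma 2.2 and Theorem 2.1, the optimized parameters converge on every layered decomposition of the pipe, for every overlap. This agrees with the experiment on unequal layers in [5].

### 4.2 Waves in a conducting medium

Let $\eta=-\kappa^2+i\sigma\kappa$ with $\sigma>0$ fixed, as in [5, Section 5.3]. Take $k_{\max}=\pi/h$, with a fixed number $2\pi/(\kappa h)\ge5$ of points per wavelength. Then $R^2=2\kappa/\sigma$, and (1.5) holds for large $\kappa$ when $K$ is an interval.

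It also holds when $K$ is the actual set of transverse Dirichlet frequencies up to $\pi/h$. Indeed, varying a single Fourier index shows that the gaps between the values of $k^2$ are $\mathcal O(\kappa)=\mathcal O(\mu)$.

For $H=0$ we obtain the following comparison, with constants depending on $\sigma$, $D$ and the number of points per wavelength.

| | Two half-pipes only | Convergent on all layered decompositions |
|---|---|---|
| Best $1-\delta$ at order $m$, for $L=0$ | at least $c(\sigma/\kappa)^{1/(4m)}$ | $\asymp\min\big(1,(\sigma/\kappa)e^{\pi\sqrt{2m}}\big)$ |
| Least order for $\delta\le\frac12$, for $L=\mathcal O(h)$ | $\mathcal O(\log\kappa)$ | $\frac1{2\pi^2}\log^2\kappa+\mathcal O(\log\kappa)$ |

### 4.3 Fixed absorption and layers of fixed width

The obstruction does not depend on allowing layers thinner than a wavelength. Fix $\mu>0$ and $H>0$, let $K$ be an interval as above, and let $\kappa\to\infty$. Each layer then contains an unbounded number of wavelengths, and we are in the thick case of (1.6).

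Without overlap, every $H$-robust condition of fixed order has $1-\delta=\mathcal O(1/\kappa)$. For $L=\mathcal O(h)$, the least order giving $\delta\le\frac12$ is $\pi^{-2}\log^2\kappa+\mathcal O(\log\kappa)$.

## 5 Extensions

### 5.1 The alternate algorithm

Group the unknowns of (2.1) by subdomain. The matrix is then $M_-+M_+$, where $M_-$ is block subdiagonal and $M_+$ is block superdiagonal. Solving successively from left to right gives the matrix $(I-M_-)^{-1}M_+$.

For $\lambda\ne0$, Young's classical diagonal similarity transforms $\lambda^2(I-M_-)-M_+$ into $\lambda(\lambda I-M_--M_+)$. The spectral radius is therefore squared, and the robust conditions are the same for both algorithms.

### 5.2 Two-sided conditions

As in [10], one may use a condition $p_1$ at left ends and a condition $p_2$ at right ends. Let $m_1,m_2$ be their orders and $\rho_1,\rho_2$ their factors (1.1). The computation of Section 2.2 gives
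$$u'_{j+1}=Tu_j+S^{(1)}v_j,\qquad v'_{j-1}=S^{(2)}u_j+Tv_j,\qquad u_1'=\rho_1v_0,\qquad v_J'=\rho_2u_{J+1},$$
where
$$T=\frac{E(1-\rho_1\rho_2)}{1-\rho_1\rho_2E^2},\qquad S^{(i)}=\frac{\rho_i(1-E^2)}{1-\rho_1\rho_2E^2}.$$
If $\rho_1\rho_2\ne0$, rescaling the $v_j$ turns this into (2.1) with $\rho^2=\rho_1\rho_2$. By the proof of Theorem 2.1 and by Lemma 2.2, robustness forces $\rho_1\rho_2\in\mathcal L(w_H)$. This inclusion is trivial if $\rho_1\rho_2=0$.

For $L=0$, under (1.5) and (1.6), Proposition 3.2 applied to $p_1p_2$ gives
$$1-\max_\Gamma|\rho_1\rho_2|\le CR^{-r}e^{\pi\sqrt{r(m_1+m_2)}}.$$
Robust two-sided conditions of fixed order are thus subject to the same barrier.

### 5.3 Limits of the analysis

The lower bounds use the requirement of convergence for every number of layers. They do not exclude conditions tuned to a number of layers known in advance. The quantity optimized is the two-subdomain factor (1.1), and no rate uniform in the number of layers is claimed.

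For thick layers and for $L>0$, we determine the necessary order only up to the additive term in (1.8). Finally, the results concern the stationary iteration. Relaxation as in [4], Krylov acceleration and coarse corrections lead to different approximation problems, which are not treated here.
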